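# Multi-resolution Quantizer Design with Convex Codecells: Near-Linear Time for Log-concave Sources and a Conditional Quadratic Bound in General

Claude

*Autonomous unpublished manuscript*

**Abstract–** A multi-resolution quantizer describes a random variable by a binary word whose every prefix can be decoded. For an alphabet of size $N$, Dumitrescu and Wu compute the optimal $r$-bit quantizer with convex codecells in $O(rN^2)$ time, and in $O(rN)$ time for exponential distributions. We extend near-linear time to all log-concave distributions on an equally spaced alphabet. For these sources, and any distortion that is nondecreasing in the absolute error, design with convex codecells is equivalent to a convex program. We solve it with $2^r\le N$ times polylogarithmically many operations and codecell evaluations, where the logarithms involve $N$, the accuracy and the range of the data. For squared error, integer reproduction values and polynomially bounded integer weights, this gives an exact optimum in $O(N+2^r\log^{O(1)}N)$ time. We also prove that general sources admit no $O(N^{2-\varepsilon})$ time algorithm, even for squared error and two refinement stages, unless the satisfiability of Boolean formulas can be decided exponentially faster than by exhaustive search.

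**Key words:** *Quantization, multi-resolution signal representation, log-concavity, convex Monge property, dynamic programming, conditional lower bounds.*

## 1 Introduction

When the rate of a channel is not known in advance, a signal should be quantized so that the receiver can use as many leading bits as happen to arrive. Let $X$ be a random variable on an alphabet $\mathcal A=\{x_1<\dots<x_N\}$, $N\ge2$, with positive probabilities $p_1,\dots,p_N$. Let $\mathcal B\supseteq\mathcal A$ be the set of permitted reproduction values and $d$ a distortion function. The distortion of a set $C\subseteq\mathcal A$ is

$$D(C)=\min_{y\in\mathcal B}\sum_{x_i\in C}p_i\,d(x_i,y).$$

**Definition 1.** An $r$-bit multi-resolution quantizer (MRQ) is a sequence of partitions $Q_1,\dots,Q_r$ of $\mathcal A$. The partition $Q_k$ has $2^k$ codecells, some possibly empty, and for $k<r$ each is the union of two codecells of $Q_{k+1}$. A codecell is *convex* if it consists of consecutive symbols. We write $K=2^r$ and assume $K\le N$.

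For a single resolution and squared error, the optimal quantizer can be computed in $O(KN)$ time [18], and by a recent result in $O(N\log N)$ time [3]. For several resolutions it is customary to require convex codecells, although this can exclude the optimum [9]. Under this requirement Dumitrescu and Wu [7] obtained an $O(rN^2)$ algorithm from the convex Monge property. They reached $O(rN)$ for exponential random variables by using invariance under translation. That argument does not apply to Gaussian or Laplacian sources.

We determine what happens on both sides of this gap. Near-linear time is possible for every log-concave source on an equally spaced alphabet, at all rates and for all weightings of the stages. For general sources, the exponent 2 cannot be lowered unless formula satisfiability has an unexpectedly fast algorithm.

Log-concavity of a *density* has long been known to make the locally optimal quantizer unique [17], also for several resolutions [8]. Its connection with likelihood ratio orderings is developed in [13]. These results give no running time for the discrete problem, where even a uniform source can have exponentially many optimal quantizers. We show that the discrete objective has an exact convex interpolation in the cumulative probabilities. It is the interpolation used for $L^\natural$-convex functions [15], but on an unevenly spaced grid.

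The resulting program has treewidth two, but as a linear program it has order $KN^2$ constraints. This is too large for the solver of [5], and the oracle method of [4] is near-linear only in its number of queries. Our algorithm passes affine bounds along a tree, as in nested decomposition [2]. It keeps their number small, in the spirit of the one-dimensional approximation sets of [10].

The lower bound follows Abboud *et al.* [1] in starting from general formulas. Encoding truth assignments by residues goes back to [16], and arithmetic progressions are studied as a source of hardness in [6]. The invariance argument of [7] reappears in our construction, with scaling in place of translation.

Section 2 states the problem and the two theorems. Section 3 proves convexity, Section 4 solves the convex program, and Section 5 recovers the quantizer. Sections 6 to 8 establish the lower bound.

## 2 Problem Formulation

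Let $W(k)\ge0$ be the probability that exactly $k$ bits are received. A rate that is not used has $W(k)=0$.

**Problem 1.** Given $X$, $r$ and $W$, find an MRQ with convex codecells that minimizes $\sum_{k=1}^rW(k)\sum_{C\in Q_k}D(C)$.

Put $P_a=p_1+\dots+p_a$ and $D(a,b]=D(\{x_{a+1},\dots,x_b\})$, with $D(a,b]=0$ for $a\ge b$. Consider the complete binary tree whose nodes at depth $k$ are the index pairs $v=(t2^{r-k},(t+1)2^{r-k})$, $0\le t<2^k$. Sums over $v$ will omit the root. Problem 1 asks for integer thresholds $0=s_0\le s_1\le\dots\le s_K=N$ that minimize

$$\bar D(s)=\sum_{v=(i,j)}W(\operatorname{depth}v)\,D(s_i,s_j].\tag{1}$$

The order constraint can be dropped. Given any $s_1,\dots,s_{K-1}\in\{0,\dots,N\}$, go down the tree and move each middle threshold to the nearest point between its two end thresholds. Every new codecell is a subset of the old one, so (1) does not increase.

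The distribution is *log-concave* if $p_i^2\ge p_{i-1}p_{i+1}$ for $1<i<N$. Sampled Gaussian, Laplacian and exponential distributions are examples.

**Theorem 1.** *Let $\mathcal A=\{1,\dots,N\}$ and let $p$ be log-concave. Let $d(x,y)=\rho(|x-y|)$, with $\rho$ nondecreasing and $\rho(0)=0$. Let $\mathcal B=\frac1m\mathbf Z$ for a positive integer $m$, or let $\mathcal B=\mathbf R$ and $\rho$ be continuous.*

*(a) For any $\Lambda\ge\max\{N,\rho(N),1/\min_ip_i\}$, Problem 1 can be solved to additive error $1/\Lambda$ with $K(\log\Lambda)^{O(1)}$ bit operations and requests for values $W(k)$, $P_a$, $D(a,b]$. Each value is needed to $O(\log\Lambda)$ bits.*

*(b) Let $\rho(t)=t^e$ for a fixed positive integer $e$, and let $\mathcal B=\frac1m\mathbf Z$ with $m\le N^{O(1)}$. If $p$ and $W$ are given by integer weights of size $N^{O(1)}$, then Problem 1 can be solved exactly in $O(N+K\log^{O(1)}N)$ time on a word RAM.*

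The distortion functions in part (a) are those that [7] allows for exponential sources. The dependence on $\min_ip_i$ can be removed. Symbols with $p_iN\rho(N)<\varepsilon$ lie at the two ends of the alphabet, and can be attached to the outer codecells afterwards at a cost of at most $\varepsilon$.

A *two-stage instance* has squared error, $\mathcal B=\mathbf R$ or $\mathbf Z$, and $W(1)=W(r)=1/2$. Its symbols and weights are integers of $O(\log N)$ bits. We write $|F|$ for the size of a formula $F$ over $\wedge,\vee,\neg$, and $\nu$ for its number of variables.

**Theorem 2.** *The following hold whether or not the codecells are required to be convex.*

*(a) Suppose that for some rational $\omega\in(0,1]$ and some $\varepsilon>0$, two-stage instances with $K\le N^\omega$ can be solved in $O(N^{1+\omega-\varepsilon})$ time. Then formula satisfiability can be decided in $2^{(1-\varepsilon')\nu}|F|^{O(1)}$ time for some $\varepsilon'>0$.*

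*(b) Suppose that for every $c$, two-stage instances can be solved in $O(N^2/\log^cN)$ time. Then for every $c$, satisfiability of formulas of size $\nu^c$ can be decided in $O(2^\nu/\nu^c)$ time.*

With convex codecells, a two-stage instance is solved in $O(KN)$ time by running the recursion of [18] from both ends. Thus (a) is tight for every $\omega$.

The conclusion of (a) is open even for CNF formulas of unbounded width, despite the subexponential algorithms recently reported for bounded width [14]. For deterministic algorithms it would imply that $\mathsf E^{\mathsf{NP}}$ has no formulas of size $2^{o(\nu)}$, and the conclusion of (b) would imply that $\mathsf{NEXP}$ is not contained in non-uniform $\mathsf{NC}^1$ [1].

## 3 Convexity for Log-concave Random Variables

The hypotheses of Theorem 1 are in force in this section. For $0\le a,b<N$ and $\sigma,\sigma'\in[0,1]$, define

$$\hat D(P_a+\sigma p_{a+1},\,P_b+\sigma'p_{b+1})=\int_0^1D\big(a+\mathbf 1_{\sigma>\tau},\,b+\mathbf 1_{\sigma'>\tau}\big]\,d\tau.\tag{2}$$

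This function is continuous on $[0,1]^2$, and $\hat D(P_a,P_b)=D(a,b]$. It is affine on both triangles into which the rising diagonal cuts each grid rectangle.

**Proposition 1.** *The function $\hat D$ is convex, and its partial derivatives are at most $\rho(N)$ in absolute value.*

The proof uses the cost, per unit of probability, of extending a codecell to the left:

$$M(a,b)=\frac{D(a-1,b]-D(a,b]}{p_a}.$$

An optimal reproduction value can be chosen between the extreme symbols of its codecell. Hence $0\le M(a,b)\le\rho(N)$.

**Lemma 1.** *$M(a+1,b+1)\le M(a,b)$ for $1\le a<N$ and $0\le b<N$.*

*Proof.* Both sides vanish if $b\le a$. Otherwise, for $1\le i\le b-a$ let $q_i=p_{a+i}/p_a$ and $q_i'=p_{a+1+i}/p_{a+1}$. By log-concavity, $t_i=q_i/q_i'-1$ is nonnegative and nondecreasing in $i$. Write $q(y)=\sum_iq_id(i,y)$, and define $q'(y)$ likewise. Since $\mathcal B$ is invariant under integer translations, there are $y_1,y_2\in\mathcal B$ such that $y_2\ge1$ minimizes $q'$ and

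$$M(a,b)=d(0,y_1)+q(y_1)-\min_yq(y),$$

$$M(a+1,b+1)=\min_y\{d(0,y)+q'(y)\}-q'(y_2).$$

If $y_2\le y_1$, then $M(a+1,b+1)\le d(0,y_2)\le d(0,y_1)\le M(a,b)$.

Suppose $y_2>y_1$, and put $\Delta_i=d(i,y_2)-d(i,y_1)$. This is nonnegative for $i\le(y_1+y_2)/2$ and nonpositive afterwards. Hence some $t^*\ge0$ satisfies $t_i\Delta_i\le t^*\Delta_i$ for all $i$. The choice of $y_2$ gives $\sum q_i'\Delta_i\le0$, so $\sum q_i't_i\Delta_i\le0$. Therefore

$$M(a+1,b+1)\le d(0,y_1)-\sum q_i'\Delta_i\le d(0,y_1)-\sum q_i\Delta_i\le M(a,b).\qquad\square$$

*Proof of Proposition 1.* It suffices to check convexity across each interior edge of the triangulation. Across a diagonal, the condition is

$$D(a,b]+D(a+1,b+1]\le D(a,b+1]+D(a+1,b].$$

For $a<b$ this is the convex Monge property, which holds whenever $d(x,y)$ is nondecreasing as $y$ moves away from $x$ [7, 19]. For $a\ge b$ all four terms vanish.

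Next take the edge from $(P_a,P_b)$ to $(P_a,P_{b+1})$. The derivative in the first coordinate is $-M(a,b)$ on its left and $-M(a+1,b+1)$ on its right. By Lemma 1 it does not decrease. The remaining edges are handled by reversing the alphabet, which preserves all hypotheses. The bound on the derivatives follows from the bound on $M$. □

## 4 Complexity Reduction by Convexity

For $u\in[0,1]^{K+1}$ with $u_0=0$ and $u_K=1$, and for a node $v=(i,j)$, write $u_v=(u_i,u_j)$. We now minimize

$$f(u)=\sum_vf_v(u_v)$$

for arbitrary convex functions $f_v\ge0$ on $[0,1]^2$. A *$\delta$-tangent* of a function $E$ at $y$ is an affine function $\ell\le E$ with $\ell(y)\ge E(y)-\delta$.

**Proposition 2.** *Suppose that $K$ and the values and slopes of all $f_v$ are at most $\Lambda$. Suppose an oracle supplies $\delta$-tangents of each $f_v$, with slopes $O(\Lambda)$ and dyadic coefficients of $O(\log(\Lambda/\delta))$ bits. Then $f$ can be minimized to additive error $1/\Lambda$ with $K(\log\Lambda)^{O(1)}$ bit operations and oracle calls, all with $\delta\ge\Lambda^{-O(1)}$.*

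A convex function of two variables may need many affine pieces to be approximated within a constant factor. Few pieces suffice if its argument may also be pulled slightly toward a given point.

Let $E\ge0$ be convex on $[0,1]^2$, and let $c$ be a point with $E(c)\le\gamma$, where $\gamma>0$. Let $0<\varepsilon\le1$, $\theta=1/(1+\varepsilon)$ and $\delta\le\varepsilon\gamma/100$. Assume that at each $y$ we can obtain a $\delta$-tangent $\ell_y$ whose gradient has norm at most $A$.

**Algorithm 1. Sparse approximation.**

Keep a list of affine functions, initially containing only zero. Their maximum $H$ divides the square into polygons on which it is affine. Look for a vertex $x$ of these polygons such that $y=c+\theta(x-c)$ satisfies $\ell_y(y)>H(x)+3\varepsilon\gamma$. If there is one, append $\ell_y$ and repeat. Otherwise stop.

**Lemma 2.** *Algorithm 1 appends $O(\varepsilon^{-4}\log^3(2+A/(\varepsilon\gamma)))$ functions. At the end $0\le H\le E$, and*

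$$E(c+\theta(x-c))\le H(x)+4\varepsilon\gamma\quad\text{for all }x\in[0,1]^2.\tag{3}$$

*Proof.* At termination (3) holds at the vertices. It extends to each polygon because its left side is convex.

For the count, move the origin to $c$. Let the $i$-th appended function $\ell_i$ be obtained at $y_i$ and have gradient $g_i$. Put

$$e_i=\ell_i(y_i),\qquad A_{ij}=\langle g_i,y_j\rangle,\qquad S_i=A_{ii}+3\gamma.$$

From $e_i\ge-\delta$ and $e_i-A_{ii}=\ell_i(0)\le\gamma$ we get $S_i\ge\max\{\gamma,|A_{ii}|,|e_i|\}$. For $i<j$, the test gives $e_j>\ell_i((1+\varepsilon)y_j)+3\varepsilon\gamma$, that is,

$$e_j-e_i>(1+\varepsilon)(A_{ij}-A_{ii})+\varepsilon S_i.\tag{4}$$

Also $\ell_j(y_i)\le E(y_i)\le e_i+\delta$, that is,

$$A_{ji}\le A_{jj}+e_i-e_j+\delta.\tag{5}$$

Regard vectors as complex numbers, and define $B_i$ by $\bar g_iy_i=A_{ii}+\mathrm iB_i$. Let $\kappa=\varepsilon/100$. Divide the indices into classes so that within a class:

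1. all $S_i$ lie in one interval $[S,2S)$ with $S\ge\gamma$;
2. the $e_i$ differ by at most $\kappa S$, and so do the $A_{ii}$;
3. either all $|y_i|\le\kappa\gamma/A$, or all ratios satisfy $|y_j/y_i-1|\le\kappa$;
4. either all $|B_i|\le S$, or the $B_i$ have one sign and agree within a factor 2.

With a polar grid for the third condition, the number of classes is within the claimed bound. We show that no class contains two indices $i<j$.

In the first case of condition 3, $A_{ij}-A_{ii}\ge-2\kappa S$. In the second case put $\zeta=y_j/y_i$. Then

$$A_{ij}=A_{ii}\operatorname{Re}\zeta-B_i\operatorname{Im}\zeta,\qquad|\zeta|^2A_{ji}=A_{jj}\operatorname{Re}\zeta+B_j\operatorname{Im}\zeta.$$

By (5), $A_{ji}\le A_{jj}+2\kappa S$, so the second identity gives $B_j\operatorname{Im}\zeta\le5\kappa S$. Condition 4 then yields $B_i\operatorname{Im}\zeta\le10\kappa S$, and the first identity gives $A_{ij}-A_{ii}\ge-12\kappa S$. In both cases (4) implies $e_j-e_i>76\kappa S$, contrary to condition 2. □

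The optimization proceeds in rounds. At the start of a round we have a dyadic feasible point $c$, a number $\Gamma$, and dyadic affine functions $\ell_v\le f_v$. The sum $\sum_v\ell_v(u_v)$ equals a constant $L$ for all feasible $u$, and $f(c)-L\le\Gamma$. Initially $\ell_v=0$, and $\Gamma=O(K\Lambda)$ is a power of two.

Put $G_v=f_v-\ell_v\ge0$, so that $f(u)=L+\sum_vG_v(u_v)$. Set

$$\varepsilon=\frac1{52r},\qquad\delta=\frac{\varepsilon\Gamma}{200K}.$$

For each $v$, compute a number exceeding $G_v(c_v)$ by an amount between $\Gamma/(2K)$ and $\Gamma/K$. Let $\gamma_v$ be the sum of these numbers over the subtree of $v$. Then $\delta\le\varepsilon\gamma_v/100$, and the $\gamma_v$ at any one depth sum to at most $3\Gamma$.

**Algorithm 2. One round.**

*Step 1.* Go up the tree. For a node $v$ with children $v0$ and $v1$, let

$$T_v(a,b)=\min_{0\le\xi\le1}\{H_{v0}(a,\xi)+H_{v1}(\xi,b)\}.\tag{6}$$

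At a leaf let $T_v=0$. Except at the root, obtain $H_v$ by applying Algorithm 1 to $E_v=G_v+T_v$, with point $c_v$ and bound $\gamma_v$. At the root put $z=T_{\rm root}(0,1)$.

*Step 2.* Construct affine functions $\ell_v'\le G_v$ with $\sum_v\ell_v'(u_v)\ge z-\delta$ for all feasible $u$, and use them to update the $\ell_v$.

*Step 3.* Construct a feasible $u$ with $f(u)\le L+z+\Gamma/4$, and round it to obtain the next $c$.

*Proof of Proposition 2.* We show how each step is carried out.

*Step 1.* The function $E_v$ is convex and nonnegative. Since $H\le E$ at both children, induction gives $E_v(c_v)\le\gamma_v$.

To obtain a $\delta$-tangent of $E_v$ at $y$, first take a $(\delta/2)$-tangent $t$ of $G_v$. This suffices at a leaf. At any other node, the minimax theorem gives weighted averages $h$ and $h'$ of the lists of $v0$ and $v1$ for which

$$(a,b)\mapsto\min_{0\le\xi\le1}\{h(a,\xi)+h'(\xi,b)\}\tag{7}$$

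equals $T_v$ at $y$. The weights are found by a linear program of the size of the two lists. For any weights, (7) is affine and at most $T_v$. Round the weights to dyadic probability vectors, losing at most $\delta/2$ at $y$, and return $t$ plus (7).

Store $t$ and the two weight vectors with the returned function. With the zero function, store $t=0$ and the vectors that select the children's zero functions.

*Step 2.* At the root choose dyadic weights for which (7) is at least $z-\delta$ at $(0,1)$, and pass them to the children. A node that receives weights on its list uses them to average the stored data. The average of the functions $t$ is $\ell_v'$, and the averages of the stored weight vectors go to its children.

By induction from the leaves, the sum of the functions $\ell'$ over the subtree of $v$ is at least the weighted average of the list of $v$, evaluated at $u_v$. Hence $\sum_v\ell_v'(u_v)\ge z-\delta$.

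The functions $\ell_v+\ell_v'$ are at most $f_v$, and their sum has the form $\text{const}+\sum_{0<i<K}\lambda_iu_i$. For each $i$, take the node with middle index $i$. From the function of its left child subtract the nonnegative function $\lambda_iu_i-\min\{0,\lambda_i\}$. The resulting functions are the new $\ell_v$. Their sum is a constant $L'\ge L+z-\delta$.

*Step 3.* Put $y_{\rm root}=(0,1)$ and go down the tree. At an inner node with $y_v=(a,b)$, choose $\xi$ attaining (6), and put $x_{v0}=(a,\xi)$ and $x_{v1}=(\xi,b)$. At every node except the root, put $y_v=c_v+\theta(x_v-c_v)$. By (3),

$$G_v(y_v)+H_{v0}(x_{v0})+H_{v1}(x_{v1})\le H_v(x_v)+4\varepsilon\gamma_v,$$

where the children's terms are absent at a leaf. Summing over $v$ gives $\sum_vG_v(y_v)\le z+12r\varepsilon\Gamma$.

For $v$ at depth $k$, define

$$u_v=c_v+\theta^{r-k}(y_v-c_v).$$

A child $v'$ of $v$ then has $u_{v'}=c_{v'}+\theta^{r-k}(x_{v'}-c_{v'})$. Thus the pairs agree on shared indices and define a feasible $u$. By convexity and nonnegativity, $G_v(u_v)\le G_v(y_v)+r\varepsilon G_v(c_v)$. Consequently

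$$f(u)\le L+z+13r\varepsilon\Gamma=L+z+\Gamma/4.$$

After $u$ is rounded to $O(\log\Lambda)$ bits, the new point satisfies $f(c)-L'\le\Gamma/2$. So $O(\log\Lambda)$ rounds suffice.

*Size of the numbers.* Let $\sigma$ bound the slopes of the $\ell_v$ and of the oracle's answers. The slopes in Step 1 are $O(r\sigma)$, since each level adds a slope of $t$ to an average of slopes at a child. The function $\ell_v+\ell_v'$ is an average of $\ell_v$ and oracle answers, and $|\lambda_i|\le2r\sigma$. Hence $\sigma$ grows by a factor $O(r)$ per round, and $\log\sigma$ remains polynomial in $\log\Lambda$. The constant terms are bounded correspondingly, because $\ell_v$ is within $\Gamma$ of $f_v$ at $c_v$ and every tangent nearly touches its function.

All stored coefficients are dyadic, and each level of averaging adds only the length of the weights to their length. In Step 3, $\xi$ is $0$, $1$, or the solution of one linear equation. So the length of the common denominator of a pair also grows additively along a branch.

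All numbers therefore have $(\log\Lambda)^{O(1)}$ bits. By Lemma 2, all lists have $(\log\Lambda)^{O(1)}$ members. Each node costs $(\log\Lambda)^{O(1)}$ operations per round. □

## 5 Optimal MRQ for Log-concave Random Variables

*Proof of Theorem 1.* Take $f_v=W(\operatorname{depth}v)\hat D$. The choice $u_i=P_{s_i}$ gives $f(u)=\bar D(s)$, so $\min f\le\min\bar D$.

By Proposition 1, the affine function of any triangle lies below $\hat D$ on the whole square. To answer an oracle call at $y$, use binary search on the $P_a$ to find a triangle sufficiently close to $y$. Compute its affine function from its three corners, multiply by the weight, round the coefficients, and lower the result by the rounding error. Since $p_i\ge1/\Lambda$, values of $O(\log\Lambda)$ bits suffice. Proposition 2, applied with $2\Lambda$, gives $u$ with $f(u)\le\min\bar D+1/(2\Lambda)$.

Write $u_i=P_{a_i}+\sigma_ip_{a_i+1}$ and $s_i(\tau)=a_i+\mathbf 1_{\sigma_i>\tau}$. By (2),

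$$f(u)=\int_0^1\bar D(s(\tau))\,d\tau.$$

Hence some $\tau$ has $\bar D(s(\tau))\le f(u)$. In particular $\min f=\min\bar D$. As $\tau$ increases, each threshold changes at most once, and a change affects at most $2r$ terms of (1). The best $\tau$ is thus found by sorting and $O(rK)$ evaluations. We finally order the thresholds as in Section 2. Working to $O(\log\Lambda)$ bits adds an error of at most $1/(2\Lambda)$. This proves (a).

In (b), all values of $\bar D$ have a common denominator of size $N^{O(1)}$. A sufficiently large $\Lambda=N^{O(1)}$ therefore forces an exact optimum. Precompute the prefix sums of $p_ii^j$, $0\le j\le e$, in $O(N)$ time. They give $\sum_{a<i\le b}p_i|i-y|^e$ in constant time. This sum is convex in $y$, so binary search finds $D(a,b]$ in $O(\log N)$ time. □

## 6 From Formulas to Sequences of Integers

We turn to Theorem 2. Fix $\omega$, and let "poly" stand for $(|F|+\nu)^{O(1)}$. Given positive integers $k,w$ and nonempty sets $S_1,\dots,S_k$ of nonnegative integers, define

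$$V(\alpha)=\min\Big\{\sum_{j=1}^k(t_j-t_{j-1})^2-\frac{(t_k-t_0)^2}k\ :\ t_0=w\alpha,\ t_j\in S_j\Big\}.\tag{8}$$

**Lemma 3.** *From a formula $F$ with sufficiently many variables one can construct $q,k,w,S_1,\dots,S_k$, with $k\ge2$, such that $\min_{0\le\alpha<q}V(\alpha)$ equals $k$ if $F$ is satisfiable and is at least $k+1$ otherwise. The total size $n=\sum|S_j|$ satisfies*

$$(16(q+k))^{1/\omega}\le n\le2^{\nu/(1+\omega)}\,\mathrm{poly}.$$

*The construction takes $n\cdot\mathrm{poly}$ time, and all integers are $n^{O(1)}$. The number $q\le2^{\nu/2}\nu^{O(1)}$ depends only on $\nu$ and $\omega$.*

*Proof.* Choose $b$ with $\nu^4\le2^b<2\nu^4$. The interval $[x,x+x^{3/4}]$ contains asymptotically $x^{3/4}/\ln x$ primes [11]. Hence there are $\nu$ distinct primes $\pi_i$ in $[2^b,(1+1/\nu)2^b]$. Put

$$m=\Big\lceil\frac\nu{(1+\omega)b}\Big\rceil,\qquad m'=\Big\lceil\frac{\omega\nu}{(1+\omega)b}\Big\rceil,\qquad q=\prod_{i\le m'}\pi_i,\qquad q'=\prod_{i\le m}\pi_i.$$

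A pair of integers $(\alpha,\beta)$ encodes a truth assignment. The variables are read from the $b$ low bits of $\alpha\bmod\pi_i$ for $i\le m'$, and of $(\alpha+\beta)\bmod\pi_i$ for $i\le m$. By the Chinese remainder theorem, every assignment arises with $0\le\alpha<q$ and $0\le\beta<q'$.

Move the negations of $F$ to the leaves. We draw $F$ as a *maze* of even length $k$. This is a set of points $(j,\sigma)$ with $0\le\sigma\le j\le k$ and $\sigma\equiv j\pmod2$, whose last column contains only $(k,0)$. A *walk* goes through the maze from $(0,0)$ to $(k,0)$, changing row by $\pm1$ in each column.

* A literal is a corridor $\{(j,j\bmod2)\}$ of length $2^{b+2}$. One interior point will be marked with the literal.
* For a conjunction, join the two mazes end to end.
* For a disjunction, extend the shorter maze by a corridor. Raise the second maze by the least even number $h$ that exceeds all rows of the first by at least 2. In front, add $h$ columns containing all points with $0\le\sigma\le j<h$ and the right parity. Add their mirror image behind.

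In a disjunction a walk can enter either maze, but cannot cross between them. Hence $F$ is true exactly when some walk meets only true marks. The height is $O(|F|)$, and $k\le\mathrm{poly}$.

Once the layout is fixed, place the marks. A literal read from $\alpha\bmod\pi_i$ goes in a column $j\equiv0\pmod{\pi_i}$. One read from $(\alpha+\beta)\bmod\pi_i$ goes in a column $j\equiv1\pmod{\pi_i}$. In both cases its value is determined by $y=\alpha+j\beta$.

Let $w=4k$ and $Y=q+kq'+\lceil(16(q+k))^{1/\omega}\rceil$. Let $S_j$ consist of all $wy+\sigma$ such that $0\le y<Y$, the point $(j,\sigma)$ is in the maze, and its mark, if any, is true for $y$. These sets are nonempty and $|S_k|=Y$. The size bounds follow from $q\le3\cdot2^{bm'}$ and $q'\le3\cdot2^{bm}$.

The expression in (8) equals $\sum_j(t_j-t_{j-1}-\mu)^2$, where $\mu=(t_k-t_0)/k$. Each difference $t_j-t_{j-1}$ is odd, and $\mu$ is a multiple of 4. So the expression is an integer that is at least $k$, with equality exactly when all differences are $\mu\pm1$.

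Suppose equality holds. Since $t_1\equiv1\pmod w$, we have $\mu\equiv0$ or $2\pmod w$, and hence $\mu=w\beta$ for an integer $\beta$. The numbers $t_j-w(\alpha+j\beta)$ start at 0 and change by $\pm1$. As $w>2k$, they equal the rows encoded in the $t_j$. They form a walk whose marks are true under $(\alpha,\beta)$, so $F$ is satisfiable. Conversely, a satisfying assignment and its walk $(\sigma_j)$ give equality with $t_j=w(\alpha+j\beta)+\sigma_j$. □

## 7 A Scale-invariant Set of Thresholds

We will select $\alpha$ through the number of available codecells. This requires a small set of thresholds on which each additional codecell moves the first threshold. The *cubic cost* of a partition into intervals is the sum of the cubes of their lengths.

**Lemma 4.** *For large $J$, one can find in $O(J^4)$ time a rational $h=\Theta(1/J)$ with the following property. Let $Z=\{e^{-ih}:i=0,1,\dots\}\cap[J^{-2},1]$. For each integer $m\in[J/2,J)$ there are a partition $\Pi_m$ of $[0,1]$ into $m$ intervals, with cuts in $Z$, and a positive $\lambda_m=O(J^{-3})$, such that:*

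*(a) among all partitions with cuts in $Z$, $\Pi_m$ minimizes the cubic cost plus $\lambda_m$ times the number of intervals, by a margin of at least $J^{-14}$;*

*(b) the first cut of $\Pi_m$ exceeds that of $\Pi_{m+1}$ by at least $J^{-4}$, if $m+1<J$.*

*Given $h$, all first cuts and cubic costs can be computed to $O(\log J)$ bits in $J\log^{O(1)}J$ time.*

*Proof.* Let $h\in[h_0,2h_0]$, where $h_0=\varepsilon_0/J$ and $\varepsilon_0\le1/100$ is a small rational constant. Define

$$g(c,u)=ce^{-3u}+(1-e^{-u})^3,\qquad c_1=1,\qquad c_{j+1}=\min_{i\ge1}g(c_j,ih).$$

Let $u_j$ be a minimizing value of $ih$.

*Estimates.* Write $c_j=y_j^{-2}$. The function $g(y^{-2},u)$ is strictly convex in $e^{-u}\in[0,1]$. For $e^{-u}=y/(y+1)+t$ it equals

$$(y+1)^{-2}+3t^2/y-(1-y^{-2})t^3.$$

For $1\le y\le J$, some admissible $u=ih$ has $0\le t\le h$. Hence, for $j\le J$,

$$y_j+0.99\le y_j+1-12h^2y_j^2\le y_{j+1}\le y_j+1.\tag{9}$$

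The unconstrained minimizer is $u_j^*=\ln(1+1/y_j)$, and $|u_j-u_j^*|<h$. By (9),

$$[u_j^*-2h,\,u_j^*+2h]\subset I_j:=\Big[\frac1{2j},\frac2{j+1}\Big].$$

On $I_j$ we have $g_{uu}(c_j,u)=9c_je^{-3u}+3e^{-u}(1-e^{-u})(3e^{-u}-1)=\Theta(1/j)$, with constants independent of $\varepsilon_0$.

*Avoiding near ties.* Each $c_j$ is a Lipschitz function of $h$. Almost everywhere,

$$c_{j+1}'=e^{-3u_j}c_j'+(u_j/h)\,g_u(c_j,u_j).$$

The last term is $O(1/j^2)$, because $g_u$ vanishes at $u_j^*$. Also $e^{-u_j}\le e^hj/(j+1)$. Thus $(j+1)^3|c_{j+1}'|\le e^{3h}j^3|c_j'|+O(j)$, which gives $|c_j'|=O(1/j)$.

For integers $j\le J$ and $i$, consider

$$R(h)=\frac{g(c_j,(i+1)h)-g(c_j,ih)}h=\int_0^1g_u(c_j,(i+t)h)\,dt$$

on the interval of those $h$ for which $[ih,(i+1)h]\subseteq I_j$. There $i\ge1/(4\varepsilon_0)$. For $\varepsilon_0$ small enough, $R'\ge i\cdot\Omega(1/j)-3|c_j'|\ge1/J$. So $|R|\le J^{-6}$ only on an interval of length at most $2J^{-5}$.

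There are at most $J^2/\varepsilon_0$ relevant pairs $(j,i)$. Among $\lceil J^2/\varepsilon_0\rceil+1$ equally spaced values of $h$, each bad interval contains at most one, so some value avoids them all. For this value, by convexity in $e^{-u}$, every competitor of $u_j$ is worse by at least $hJ^{-6}\ge2J^{-8}$, for all $j\le J$. Running the recursion to $O(\log J)$ bits for each candidate finds, within $O(J^4)$ time, a value with certified margin $J^{-8}$.

*The partitions.* Let $\Pi_m$ have right endpoints $z_j=\exp(-u_j-\dots-u_{m-1})$, $1\le j\le m$. Since $u_j\le2/(j+1)$, we have $z_1\ge m^{-2}$, so all cuts lie in $Z$. Passing to $\Pi_{m+1}$ multiplies $z_1$ by $e^{-u_m}\le e^{-1/(2J)}$. This proves (b).

By telescoping, a partition with right endpoints $z_1'<\dots<z_m'=1$ in $Z$ has cubic cost

$$c_m+\sum_{j<m}(z_{j+1}')^3\big[g(c_j,\ln(z_{j+1}'/z_j'))-c_{j+1}\big].$$

Every bracket is nonnegative, and all vanish for $\Pi_m$. For any other partition into $m$ intervals, the last index at which it differs from $\Pi_m$ contributes at least $J^{-6}J^{-8}$.

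Finally, let $\Delta_j=c_j-c_{j+1}$. These differences are nonnegative, since the recursion is monotone in $c$ and $c_2<c_1$. From $c_j\le g(c_{j-1},u_j)$ we obtain $\Delta_j\le e^{-3u_j}\Delta_{j-1}$ for all $j\ge2$. By (9), $\Delta_{m-1}=\Theta(J^{-3})$, so $\Delta_{m-1}-\Delta_m=\Omega(J^{-4})$. With $\lambda_m=(\Delta_{m-1}+\Delta_m)/2$, every other number of intervals is worse by $\Omega(J^{-4})$. This proves (a). □

## 8 The Lower Bound for General Random Variables

In this section the distortion is squared error and $\mathcal B=\mathbf R$. Symbols and weights are real, and the weights need not sum to one; we round at the end. Let $D^*(\kappa)$ be the least distortion of a partition into at most $\kappa$ codecells. It is attained with convex codecells, by the nearest neighbor rule.

**Lemma 5.** *Given the output of Lemma 3, put $\kappa_\alpha=2(q+\alpha)+k+1$. There are a source with $n+O(q\log q)$ symbols, a number $\eta=n^{-O(1)}$ and explicit numbers $\tau_\alpha$ such that*

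$$\big|D^*(\kappa_\alpha)-\tau_\alpha-\eta^2V(\alpha)/4\big|\le\eta^2/100,\qquad0\le\alpha<q.$$

*All weights and all gaps between symbols lie between $n^{-O(1)}$ and $n^{O(1)}$.*

*Proof.* We describe the source by *knots* $(z,\phi)$, ordered by $z$. Consecutive knots $(z,\phi)$ and $(z',\phi')$ define a symbol of weight $z'-z$ and value

$$\frac{z+z'}2+\frac{\phi'-\phi}{z'-z}.$$

The same expressions give the weight and the mean of the codecell between any two knots. Suppose $\phi=0$ at the first and last knots. Expanding the squared means shows that the partition with boundary knots $(z_i,\phi_i)$, $0\le i\le\kappa$, has distortion

$$C_0+\sum_{i=1}^\kappa\Big[\frac{(z_i-z_{i-1})^3}{12}-\frac{(\phi_i-\phi_{i-1})^2}{z_i-z_{i-1}}\Big]+\sum_{i=1}^{\kappa-1}\phi_i(z_{i+1}-z_{i-1}).\tag{10}$$

Here $C_0=\sum p_ix_i^2-(z_\kappa^3-z_0^3)/3$ does not depend on the partition.

Apply Lemma 4 with $J=2q$, and let $\xi_\alpha$ be the first cut of $\Pi_{q+\alpha}$. Put $a_0=\psi_0=0$, and for $\alpha<q-1$ define

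$$\sigma_\alpha=\frac{2-\xi_\alpha-\xi_{\alpha+1}}8,\qquad a_{\alpha+1}=a_\alpha+\frac w{1-2\sigma_\alpha},\qquad\psi_{\alpha+1}=\psi_\alpha+\frac{w\sigma_\alpha}{1-2\sigma_\alpha}.$$

The $\sigma_\alpha$ increase within $(0,1/4)$, and $a_\alpha-2\psi_\alpha=w\alpha$. The knots are:

* two *wings*: $(-z,0)$ and $(k+1+z,0)$ for $z\in Z$;
* cluster $0$: $(\eta a_\alpha,\eta\psi_\alpha)$ for $0\le\alpha<q$;
* cluster $j$, for $1\le j<k$: $(j+\eta t,0)$ for $t\in S_j$;
* cluster $k$: $(k+\eta t,\,-\eta^2(1+1/k)t^2/8)$ for $t\in S_k$;
* cluster $k+1$: $(k+1-\eta a_\alpha/k,\,\eta\psi_\alpha/k)$ for $0\le\alpha<q$.

Write $O^*(\cdot)$ for bounds that hide a fixed power of $n$, and take $\eta=n^{-c}$ with $c$ a sufficiently large constant.

The symbols in the left wing are negative and increasing. Those inside cluster 0 are $\sigma_\alpha+O^*(\eta)$. The symbol between clusters $j$ and $j+1$ is $j+1/2+O^*(\eta)$. Inside cluster $j$, $1\le j\le k$, the symbols are $j+O^*(\eta)$ and increase in steps of at least $\eta/2$. The right end mirrors the left. So the symbols are in increasing order, with the stated gaps.

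Fix $\alpha$, and put $m=q+\alpha$ and $\xi=\xi_\alpha$. We minimize (10) order by order in $\eta$.

*Order zero.* Move every cut in cluster $j$ to the integer $j$. Then (10) equals $C_0$, plus one twelfth of the cubic cost of the resulting partition of $[-1,k+2]$, plus $O^*(\eta)$. Here we use $|\phi'-\phi|\le|z'-z|$ within a cluster.

Inserting a missing cut from $\{0,\dots,k+1\}$ lowers the cubic cost by at least $3J^{-2}$, which exceeds $\lambda_m+J^{-14}$. Now charge $\lambda_m$ per interval. By Lemma 4, the best partition uses all these integers and a copy of $\Pi_m$, directed outward, in each wing. Its margin is $J^{-14}$, and it has exactly $\kappa_\alpha$ intervals. Hence an optimal quantizer with at most $\kappa_\alpha$ codecells has these wing cuts and exactly one cut in each cluster.

*Order one.* Let the cuts in clusters $0$ and $k+1$ have indices $\alpha'$ and $\alpha''$. The coefficient of $\eta$ in (10) is

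$$(1+\xi)\big(\chi(\alpha')+\chi(\alpha'')/k\big),\qquad\chi(i)=\psi_i-a_i(1-\xi)/4.$$

We have $\chi(i+1)-\chi(i)=(a_{i+1}-a_i)(\sigma_i-(1-\xi)/4)$. This is at most $-J^{-4}/8$ for $i<\alpha$, and at least $J^{-4}/8$ for $i\ge\alpha$. So the optimum has $\alpha'=\alpha''=\alpha$.

*Order two.* Let the other cuts correspond to $t_j\in S_j$, and write $a=a_\alpha$, $\psi=\psi_\alpha$. Four times the coefficient of $\eta^2$ is

$$\begin{aligned}&(t_1-a)^2+\sum_{j=2}^k(t_j-t_{j-1})^2+(t_k+a/k)^2+4\psi(t_1-t_k/k)\\&\qquad-(1+1/k)t_k^2+(1+k^{-2})\big(\xi a^2-4(1+1/\xi)\psi^2\big).\end{aligned}$$

With $t_0=a-2\psi=w\alpha$, this is the expression minimized in (8), plus

$$R_\alpha=(1+k^{-2})\big((1+\xi)a^2-4(1+1/\xi)\psi^2\big)-(1-1/k)t_0^2.$$

The remainder is $O^*(\eta^3)$, uniformly in the $t_j$. The lemma follows with

$$\tau_\alpha=C_0+\frac{k+1+2c_m}{12}+\eta(1+\xi)(1+1/k)\chi(\alpha)+\frac{\eta^2R_\alpha}4.\qquad\square$$

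The last lemma lets a one-bit first stage choose the number of codecells at an arbitrary price. It is a discrete form of the known fact that all two-cell thresholds are equally good for Student's distribution with two degrees of freedom.

**Lemma 6.** *Let a source of total weight 1 and prices $\pi(1),\dots,\pi(K/2)$ be given. Let $B$ bound $K$, the diameter of the alphabet, the inverse weights and all $|\pi(\kappa)|$. One can translate the source and add $K/2$ symbols of weight 1, with all values of size $B^{O(1)}$, so that the least sum of the distortions at rates 1 and $r$ is*

$$C_1+\min_{1\le\kappa\le K/2}\{D^*(\kappa)+\pi(\kappa)\}.$$

*The constant $C_1$ is explicit, and the value is the same with or without convex codecells.*

*Proof.* Let $T=K/2+1$, $e(z)=\sqrt{z(T-z)/T}$ and $\mu=T^{-3/2}$. Then $e''\le-2\mu$. Let $C$ be a sufficiently large fixed power of $B$. Put $\Phi_0=\Phi_T=0$ and

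$$\Phi_t=-e(t)\sqrt{C^2-\pi(T-t)},\qquad0<t<T.$$

Block 1 is the given source, translated to have mean $\Phi_1$. For $2\le t\le T$, block $t$ is one symbol of weight 1 and value $\Phi_t-\Phi_{t-1}$. Every symbol of block $t$ is $Cy_t+O(B)$, where $y_t=e(t-1)-e(t)$ increases in steps of at least $2\mu$.

The whole source has mean zero. So a first stage with one codecell of weight $z\in(0,T)$ and first moment $\Phi$ has distortion $\sum p_ix_i^2-\Phi^2/e(z)^2$. If this codecell consists of the first $t$ blocks, the distortion is $C_1+\pi(T-t)$, where $C_1=\sum p_ix_i^2-C^2$.

At the second stage, the other codecell has at most $K/2$ symbols and costs nothing. In the first codecell, joining symbols from different blocks costs $\Omega(C^2\mu^2/B)$, which exceeds $D^*(1)$. Hence $t-1$ of its $K/2$ parts go to the added symbols, and the remaining $T-t$ give distortion $D^*(T-t)$. All these codecells can be taken convex.

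It remains to exclude the other first stages. One with an empty codecell has distortion $C_1+C^2$. In any other, replace each symbol of block $t$ by $y_t$, and take a codecell whose resulting moment $\hat\Phi$ is nonpositive. Its moment is least when its weight $z$ lies as far left as possible. So $|\hat\Phi|$ is at most the linear interpolation of $e$ between consecutive integers.

If $z$ is not an integer, its distance from the integers is at least $1/B$, and therefore $|\hat\Phi|\le e(z)-\mu/(2B)$. If $z$ is an integer, the codecell is a union of blocks. Unless these are the first $z$ blocks, $|\hat\Phi|\le e(z)-2\mu$.

Since $\Phi=C\hat\Phi+O(BT)$ and $e(z)\le\sqrt T$, the first-stage distortion in both cases is $C_1+\Omega(C^2/(BT^2))$. This exceeds all the totals found above. □

*Proof of Theorem 2.* Apply Lemmas 3 and 5 to $F$. Let $K/2$ be the least power of two that is at least $4q+k$. Put $\pi(\kappa_\alpha)=-\tau_\alpha$, and $\pi(\kappa)=1$ for all other $\kappa$. Then $\min_\kappa\{D^*(\kappa)+\pi(\kappa)\}$ is at most $\eta^2(k/4+0.01)$ if $F$ is satisfiable, and at least $\eta^2(k/4+0.24)$ otherwise.

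Divide the weights and prices by the total weight $k+3$, and apply Lemma 6. The resulting source has $N\le2^{\nu/(1+\omega)}\,\mathrm{poly}$ symbols, and $K\le16(q+k)\le N^\omega$. Its optimal expected distortion distinguishes the two cases by a gap of $N^{-O(1)}$.

Round all symbols and weights to $O(\log N)$ bits, finely enough that the distortion of every partition changes by less than a hundredth of this gap. Restricting the reproduction values to the same fine grid has an equally small effect. After scaling we have a two-stage instance, for either choice of $\mathcal B$. Apart from the choice of $h$ in Lemma 4, building it takes $N\cdot\mathrm{poly}$ time. So does evaluating a returned quantizer to the necessary precision.

Now let a formula with $\nu_0$ variables be given. Put $\nu=\lfloor\nu_0/4\rfloor$, try all values of the other $\nu_0-\nu$ variables, and apply the reduction to each restricted formula. Since $q$ depends only on $\nu$ and $\omega$, the number $h$ is computed once, in time $O(q^4)\le2^{\nu_0/2}\nu_0^{O(1)}$.

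In (a) we may assume $\varepsilon<\omega$. The total time is then at most

$$2^{\nu_0-\nu}\,2^{\nu(1-\varepsilon/(1+\omega))}\,\mathrm{poly}\le2^{(1-\varepsilon/8)\nu_0}\,\mathrm{poly}.$$

In (b) take $\omega=1$. Since $\log N=\Omega(\nu)$, the total time is $2^{\nu_0}\,\mathrm{poly}/\nu_0^{c'}$, where $c'$ is arbitrary and the polynomial does not depend on $c'$. □

## 9 Conclusion

For log-concave sources on an equally spaced alphabet, MRQ design with convex codecells is a convex program in the cumulative probabilities. Given access to codecell distortions, it can be solved to high accuracy in time nearly linear in the number of codecells. For general sources, the quadratic dependence on $N$ in the algorithm of Dumitrescu and Wu is optimal up to a factor $N^{o(1)}$, unless formula satisfiability admits an exponential speedup.

Our algorithm has a large polylogarithmic factor and depends on the precision of the data. We leave open whether a simple, strongly polynomial, near-linear algorithm exists. Our hard instances have unequally spaced symbols, so the complexity of arbitrary histograms on an equally spaced alphabet is also not settled here.

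## References

[1] A. Abboud, T. D. Hansen, V. Vassilevska Williams and R. Williams, "Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made", *Proc. STOC*, 2016; arXiv:1511.06022.

[2] J. R. Birge, "Decomposition and partitioning methods for multistage stochastic linear programs", *Operations Research*, vol. 33, 1985.

[3] S. Chi and J. Lian, "A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs", arXiv:2611.37194, 2026.

[4] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity", *Proc. NeurIPS*, 2022.

[5] S. Dong, Y. T. Lee and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path", *Proc. STOC*, 2021.

[6] B. Dudek, N. Fischer, G. Gokaj, C. Jin, M. Künnemann, X. Mao and M. Redžić, "Classifying identities: subcubic distributivity checking and hardness from arithmetic progression detection", arXiv:2603.28843, 2026.

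[7] S. Dumitrescu and X. Wu, "Algorithms for optimal multi-resolution quantization", *Journal of Algorithms*, vol. 50, 2004.

[8] S. Dumitrescu and X. Wu, "On properties of locally optimal multiple description scalar quantizers with convex cells", *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[9] M. Effros and D. Muresan, "Codecell contiguity in optimal fixed-rate and entropy-constrained network scalar quantizers", *Proc. IEEE Data Compression Conference*, 2002.

[10] N. Halman, D. Klabjan, C.-L. Li, J. Orlin and D. Simchi-Levi, "Fully polynomial time approximation schemes for stochastic dynamic programs", *SIAM J. Discrete Math.*, vol. 28, 2014.

[11] A. E. Ingham, "On the difference between consecutive primes", *Quart. J. Math.*, vol. 8, 1937.

[12] S. Karlin, *Total Positivity*, Stanford University Press, 1968. (The single sign change argument used in Lemma 1.)

[13] D. Mease and V. N. Nair, "Unique optimal partitions of distributions and connections to hazard rates and stochastic ordering", *Statistica Sinica*, vol. 16, 2006.

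[14] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch, "ETH is dead, long live SH", arXiv:2611.02650, 2026.

[15] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.

[16] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time", *Proc. STOC*, 1973.

[17] A. V. Trushkin, "Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions", *IEEE Trans. Inform. Theory*, vol. 28, 1982.

[18] X. Wu, "Optimal quantization by matrix searching", *Journal of Algorithms*, vol. 12, 1991.

[19] X. Wu and K. Zhang, "Quantizer monotonicities and globally optimal scalar quantizer design", *IEEE Trans. Inform. Theory*, vol. 39, 1993.
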